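\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\M{\mathbb{M}}
\def\R{\mathbb{R}}
\def\Gr{{\rm Gr}}
\def\ow{\overline{w}}

\title{A Short Proof of the Feinberg--Kasyanov Theorem on Average-Cost MDPs with Setwise Continuous Transition Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Feinberg and Kasyanov on Markov Decision Processes with Borel state and action spaces. Suppose that one-step costs are bounded below and inf-compact in the action, transition probabilities are setwise continuous in the action, the optimal average cost is finite at some state, and the relative discounted values have a finite lower limit at every state. Then the average-cost optimality inequality holds, and a stationary optimal policy exists. The proof rests on the monotonicity of discounted values in the discount factor and on the continuity of the optimality operator along increasing sequences. Beyond basic measure theory and topology, it uses only Novikov's theorem on Borel sets with compact sections.
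\\
\textbf{Keywords} Markov decision process, average cost per unit time, optimality inequality, setwise continuity, measurable selection
\end{abstract}

\section{Introduction}

This paper concerns average-cost Markov Decision Processes (MDPs) whose transition probabilities are setwise continuous in the action. The vanishing discount approach to such problems starts from the discounted value $v_\alpha$, its infimum $m_\alpha$ over the states, and the relative value $u_\alpha=v_\alpha-m_\alpha$. Sch\"al \cite{Schal} obtained stationary optimal policies for compact action sets when $u_\alpha(x)$ is bounded in $\alpha$ at each state $x$. Hern\'andez-Lerma \cite{HL} treated noncompact action sets. For weakly continuous transition probabilities, Feinberg, Kasyanov, and Zadoianchuk \cite{FKZ} replaced boundedness by Assumption~$\underline{\rm B}$, which asks only that $u(x)=\liminf_{\alpha\uparrow1}u_\alpha(x)$ be finite. Feinberg and Kasyanov \cite[Theorem 3.3]{FK} proved the corresponding theorem for setwise continuous transition probabilities and costs that are inf-compact in the action. Further sufficient conditions for optimality inequalities and equations appear in \cite{FKP}.

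The proof in \cite{FK}, which is the only proof of that theorem I know, has two main difficulties. The first is the measurability of $u$, a lower limit over a continuum of discount factors. There $v_\alpha(x)$ is shown to be jointly Borel in $(x,\alpha)$ and, by an extension of Berge's theorem \cite{FKZ1}, lower semi-continuous in $\alpha$. The jumps of $m_\alpha$ are then removed by an approximation argument, and selection theorems for $\sigma$-compact sections \cite{BP} are applied with $\alpha$ in the role of the action. The second difficulty is the passage to the limit in the discounted optimality equation. It is handled by extracting convergent sequences of minimizing actions and applying Fatou's lemma for varying measures \cite{FKL}. The discounted equation itself is taken from the general theory in \cite{BS}.

None of these tools is needed. For the first difficulty, it is enough that $v_\alpha(x)$ and $m_\alpha$ are nondecreasing in $\alpha$ when costs are nonnegative. This gives
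\[
u_r\le u_\alpha+(m_\alpha-m_r),\qquad r<\alpha,
\]
with an error term that does not depend on the state. Hence one countable set of discount factors determines $u$ at all states at once. For the second difficulty, the optimality operator commutes with increasing limits, because nested nonempty compact sets have a common point. This one property yields both the discounted equation and the average-cost inequality.

Several ingredients are classical. The interchange of an increasing limit and a minimum, and its use in value iteration, can be found in \cite{Sc}, \cite[Proposition 9.17]{BS}, and \cite[Section 4.2]{HLL}. Tail infima of relative values are standard in the vanishing discount approach \cite{FK,FKZ,HLL}, and Vega-Amaya \cite{VA} simplified the weakly continuous theory in a spirit similar to the limit passage used here. The step from the optimality inequality to optimality follows \cite{FKZ,HL,Schal}, and the jumps of $m_\alpha$ are already singled out in \cite{FK}. What this paper adds is the reduction to countably many discount factors, and a complete proof that needs no continuity or joint measurability of $v_\alpha(x)$ in $\alpha$.

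Section~\ref{s:sel} derives the optimal selection theorem of \cite{FK} from Novikov's theorem. Section~\ref{s:mdp} proves the main result, Theorem~\ref{th:main}, which has the assumptions and all the conclusions of \cite[Theorem 3.3]{FK}. Section~\ref{s:more} is not needed for the main result. It shows that the same tools give the whole total-cost theorem \cite[Theorem 3.1]{FK}.

\section{Optimal Selection Theorem}\label{s:sel}

Throughout, $\X$ and $\A$ are Borel subsets of Polish spaces. Each $x\in\X$ is assigned a nonempty set $A(x)\subset\A$, and the graph $\Gr(A)=\{(x,a):a\in A(x)\}$ is assumed to be Borel. A function $g$ with values in $\R\cup\{+\infty\}$ is \emph{inf-compact} if its level sets $\{g\le\lambda\}$, $\lambda\in\R$, are compact. On a nonempty metric space, such a function is lower semi-continuous (l.s.c.) and attains its infimum.

We use the following textbook result \cite[Theorem 28.8]{Ke}. It is the compact case of the Arsenin--Kunugui theorem \cite[Theorem 18.18]{Ke} quoted in \cite{FK}.

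\begin{theorem}[Novikov]\label{th:nov}
Let $K\subset\X\times\A$ be a Borel set whose sections $K_x=\{a:(x,a)\in K\}$ are compact, possibly empty. Then its projection $\{x:K_x\ne\emptyset\}$ is Borel, and on this projection there is a Borel mapping $\varphi$ with $\varphi(x)\in K_x$.
\end{theorem}

The next statement is \cite[Theorem 2.2]{FK}; earlier results of this kind are in \cite{BP,HPV,Ri}. The familiar device of projecting level sets proves it directly.

\begin{theorem}[Optimal selection]\label{th:sel}
Let $g:\Gr(A)\to\R\cup\{+\infty\}$ be Borel, and let $g(x,\cdot)$ be inf-compact on $A(x)$ for each $x$. Then $g^*(x):=\min_{a\in A(x)}g(x,a)$ is Borel, and there is a Borel mapping $\varphi$ on $\{g^*<+\infty\}$ with $\varphi(x)\in A(x)$ and $g(x,\varphi(x))=g^*(x)$.
\end{theorem}

\begin{proof}
Since the minimum is attained, $\{g^*\le\lambda\}$ is the projection of $\{g\le\lambda\}$, a Borel set with compact sections. So $g^*$ is Borel by Theorem~\ref{th:nov}. Then $\{(x,a)\in\Gr(A):g(x,a)\le g^*(x)<+\infty\}$ is also a Borel set with compact sections, and Theorem~\ref{th:nov} provides $\varphi$.
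\end{proof}

\section{MDPs with Setwise Continuous Transition Probabilities}\label{s:mdp}

The model is that of \cite{FK}. It has the state space $\X$, the action sets $A(x)$, a Borel cost $c:\Gr(A)\to\R\cup\{+\infty\}$ that is bounded below, and a Borel transition kernel $q(dz|x,a)$ from $\Gr(A)$ to $\X$. A \emph{policy} $\pi=(\pi_0,\pi_1,\ldots)$ is a sequence of Borel kernels, where $\pi_t$ draws $a_t\in A(x_t)$ given the history $(x_0,a_0,\ldots,x_t)$. A \emph{stationary policy} is a Borel mapping $\phi:\X\to\A$ with $\phi(x)\in A(x)$, applied at every step. As in \cite{FK}, at least one such mapping is assumed to exist.

For $\alpha\in[0,1]$ and $n=0,1,\ldots$, the expected total and average costs are
\[
v^\pi_{n,\alpha}(x)=\mathbb{E}^\pi_x\sum_{t=0}^{n-1}\alpha^tc(x_t,a_t),\qquad
v^\pi_\alpha(x)=\lim_{n\to\infty}v^\pi_{n,\alpha}(x),\qquad
w^\pi(x)=\limsup_{n\to\infty}\frac{v^\pi_{n,1}(x)}{n},
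\]
where $v_1^\pi$ is considered only for $c\ge0$. Their infima over all policies are denoted by $v_{n,\alpha}(x)$, $v_\alpha(x)$, and $w(x)$. A policy is \emph{optimal} for a criterion if it attains the infimum at every $x$.

Adding a constant $k$ to $c$ adds $k$ to $w^\pi$ and, for $\alpha<1$, adds $k/(1-\alpha)$ to $v_\alpha^\pi$. This affects neither the assumptions nor the conclusions of Theorem~\ref{th:main}. We therefore \emph{assume from now on that $c\ge0$}, as is also done in \cite{FK}.

\medskip
\noindent\textbf{Assumption ${\rm S}^*$.} For each $x\in\X$:
\begin{itemize}
\item[(i)] $c(x,\cdot)$ is inf-compact on $A(x)$;
\item[(ii)] $a\mapsto\int_\X f(z)q(dz|x,a)$ is continuous on $A(x)$ for every bounded Borel $f:\X\to\R$.
\end{itemize}

Let $\M(\X)$ be the set of Borel functions $\X\to[0,+\infty]$, and let $0\cdot\infty=0$. For $f\in\M(\X)$ and a stationary policy $\phi$, put
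\[
\eta_f(x,a)=c(x,a)+\int_\X f(z)q(dz|x,a),\qquad
Tf(x)=\inf_{a\in A(x)}\eta_f(x,a),\qquad
T^\phi f(x)=\eta_f(x,\phi(x)).
\]
The function $\eta_f$ is Borel on $\Gr(A)$. The operators $T$ and $T^\phi$ are monotone and commute with the addition of nonnegative constants.

Let $\pi[x,a]$ be the continuation of a policy $\pi$ after the first state-action pair $(x,a)$. Conditioning on the first step gives
\begin{equation}\label{eq:step}
v^\pi_{n+1,\alpha}(x)=\int_{A(x)}\Big[c(x,a)+\alpha\int_\X v^{\pi[x,a]}_{n,\alpha}(z)q(dz|x,a)\Big]\pi_0(da|x).
\end{equation}
For a stationary policy this reads
\begin{equation}\label{eq:stat}
v^\phi_{n+1,\alpha}=T^\phi(\alpha v^\phi_{n,\alpha}).
\end{equation}

\subsection{Expected Total Costs}

For average costs we need total-cost results only for one discount factor at a time.

\begin{theorem}\label{th:disc}
Let Assumption~${\rm S}^*$ hold, $c\ge0$, and $\alpha\in[0,1]$. Then $v_\alpha\in\M(\X)$ and $v_\alpha=T(\alpha v_\alpha)$. Stationary policies $\phi$ with $T^\phi(\alpha v_\alpha)=v_\alpha$ exist, and each of them satisfies $v_\alpha^\phi=v_\alpha$.
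\end{theorem}

We first prove a lemma. Assumption~${\rm S}^*$ enters the paper only through it.

\begin{lemma}\label{lm:T}
Let Assumption~${\rm S}^*$ hold and $f\in\M(\X)$. Then:
\begin{itemize}
\item[{\rm(i)}] $\eta_f(x,\cdot)$ is inf-compact on $A(x)$ for each $x\in\X$;
\item[{\rm(ii)}] $Tf\in\M(\X)$, and $T^\phi f=Tf$ for some stationary policy $\phi$;
\item[{\rm(iii)}] if $f_n\in\M(\X)$ and $f_n\uparrow f$, then $Tf_n\uparrow Tf$.
\end{itemize}
\end{lemma}

\begin{proof}
If $f_n\uparrow f$ in $\M(\X)$, the monotone convergence theorem gives, for all $x\in\X$ and $\lambda\in\R$,
\begin{equation}\label{eq:cap}
\{a\in A(x):\eta_f(x,a)\le\lambda\}=\bigcap_{n}\,\{a\in A(x):\eta_{f_n}(x,a)\le\lambda\}.
\end{equation}

(i) If $f$ is bounded, then $\eta_f(x,\cdot)$ is l.s.c.\ and is at least $c(x,\cdot)$. So its level sets are closed subsets of compact sets. For general $f$, apply \eqref{eq:cap} with $f_n=\min\{f,n\}$.

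(ii) Apply Theorem~\ref{th:sel} to $\eta_f$. On the Borel set $\{Tf=+\infty\}$ every action is a minimizer, and we let $\phi$ agree there with any fixed stationary policy.

(iii) By monotonicity, $\lambda:=\lim_nTf_n(x)$ exists and $\lambda\le Tf(x)$. Suppose that $\lambda<+\infty$. By (i), the minimum $Tf_n(x)\le\lambda$ is attained, so the sets on the right of \eqref{eq:cap} are nonempty, compact, and decreasing. They have a common point, whence $Tf(x)\le\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:disc}]
Let $V_0=0$ and $V_{n+1}=T(\alpha V_n)$. By monotonicity of $T$ and Lemma~\ref{lm:T}(ii,iii), the functions $V_n$ increase to some $V\in\M(\X)$ with $V=T(\alpha V)$.

We have $V_n\le v^\pi_{n,\alpha}$ for all policies $\pi$. Indeed, this is true for $n=0$, and if it is true for $n$, then the bracket in \eqref{eq:step} is at least $\eta_{\alpha V_n}(x,a)\ge V_{n+1}(x)$. Hence $V\le v_\alpha$.

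Take any stationary $\phi$ with $T^\phi(\alpha V)=V$; one exists by Lemma~\ref{lm:T}(ii). Induction in \eqref{eq:stat} gives $v^\phi_{n,\alpha}\le V$ for all $n$. Thus $V\le v_\alpha\le v^\phi_\alpha\le V$.
\end{proof}

\subsection{Average Costs Per Unit Time}

As in \cite{FK,Schal}, suppose that $w^*:=\inf_{x\in\X}w(x)<+\infty$. For $\alpha\in[0,1)$, let
\[
m_\alpha=\inf_{x\in\X}v_\alpha(x),\qquad \ow=\limsup_{\alpha\uparrow1}(1-\alpha)m_\alpha.
\]
We recall the usual Abelian estimate together with its proof. If $w(x)<\lambda<+\infty$, then there are a policy $\pi$ and a finite constant $C$ with $v^\pi_{n,1}(x)\le C+n\lambda$ for all $n$. Therefore
\[
v_\alpha(x)\le v^\pi_\alpha(x)=(1-\alpha)\sum_{n\ge1}\alpha^{n-1}v^\pi_{n,1}(x)\le C+\frac{\lambda}{1-\alpha}.
\]
It follows that all $m_\alpha$ and $\ow$ are finite, and that
\begin{equation}\label{eq:abel}
\ow\le\limsup_{\alpha\uparrow1}(1-\alpha)v_\alpha(x)\le w(x),\qquad x\in\X.
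\end{equation}
In particular, the relative values $u_\alpha:=v_\alpha-m_\alpha\ge0$ are well defined.

\medskip
\noindent\textbf{Assumption $\underline{\rm B}$.} The function $u(x):=\liminf_{\alpha\uparrow1}u_\alpha(x)$ is finite at every $x\in\X$.
\medskip

The main result describes the sets
\[
A^u(x)=\{a\in A(x):\eta_u(x,a)\le\ow+u(x)\},\qquad
A_u(x)=\{a\in A(x):\eta_u(x,a)=Tu(x)\},
\]
which are well defined by its statement (a).

\begin{theorem}[{Feinberg and Kasyanov \cite[Theorem 3.3]{FK}}]\label{th:main}
Let $w^*<+\infty$, and let Assumptions~${\rm S}^*$ and $\underline{\rm B}$ hold. Then there is a stationary average-cost optimal policy $\phi$ such that
\begin{equation}\label{eq:acoi}
\ow+u(x)\ge c(x,\phi(x))+\int_\X u(z)q(dz|x,\phi(x)),\qquad x\in\X,
\end{equation}
and
\begin{equation}\label{eq:val}
w(x)=w^\phi(x)=\limsup_{\alpha\uparrow1}(1-\alpha)v_\alpha(x)=\ow=w^*,\qquad x\in\X.
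\end{equation}
In addition:
\begin{itemize}
\item[{\rm(a)}] $u:\X\to[0,+\infty)$ is Borel;
\item[{\rm(b)}] the sets $A^u(x)$ are nonempty and compact, and $\Gr(A^u)$ is Borel;
\item[{\rm(c)}] every stationary policy $\phi$ with $\phi(x)\in A^u(x)$ for all $x$ satisfies \eqref{eq:acoi} and \eqref{eq:val}, and so is average-cost optimal;
\item[{\rm(d)}] each $A_u(x)$ is a compact subset of $A^u(x)$, and some stationary policy $\phi$ has $\phi(x)\in A_u(x)$ for all $x$.
\end{itemize}
\end{theorem}

Both difficulties mentioned in the introduction are settled in the next lemma.

\begin{lemma}\label{lm:u}
Under the assumptions of Theorem~\ref{th:main}, $u\in\M(\X)$ and $Tu\le\ow+u$.
\end{lemma}

\begin{proof}
For $\beta\in(0,1)$, put $U_\beta=\inf_{\beta<\alpha<1}u_\alpha$. Then $\beta U_\beta\uparrow u$ as $\beta\uparrow1$.

Since $c\ge0$, both $v_\alpha(x)$ and $m_\alpha$ are nondecreasing in $\alpha$. Thus the set $D\subset(0,1)$ consisting of the rationals and the discontinuity points of $\alpha\mapsto m_\alpha$ is countable. If $\alpha\in(\beta,1)\setminus D$, then for rational $r\in(\beta,\alpha)$,
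\[
u_r=v_r-m_r\le u_\alpha+(m_\alpha-m_r),
\]
and $m_\alpha-m_r\to0$ as $r\uparrow\alpha$. Consequently $U_\beta=\inf_{r\in D\cap(\beta,1)}u_r$. Each $u_r$ is Borel by Theorem~\ref{th:disc}, so $U_\beta$ is Borel, and so is $u$.

For $\beta<\alpha<1$, monotonicity of $T$ and Theorem~\ref{th:disc} give
\[
T(\beta U_\beta)\le T(\alpha u_\alpha)=v_\alpha-\alpha m_\alpha=(1-\alpha)m_\alpha+u_\alpha.
\]
Taking the lower limit as $\alpha\uparrow1$ yields $T(\beta U_\beta)\le\ow+u$. Now let $\beta\uparrow1$ along a sequence and apply Lemma~\ref{lm:T}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lm:u} gives (a). The sets $A_u(x)$ and $A^u(x)$ are the level sets of $\eta_u(x,\cdot)$ at the levels $Tu(x)\le\ow+u(x)<+\infty$. Hence $A_u(x)\subset A^u(x)$, and both sets are compact by Lemma~\ref{lm:T}(i). Lemma~\ref{lm:T}(ii) provides a stationary policy with values in $A_u(x)$. The graph of $A^u$ is Borel because $\eta_u$ and $u$ are Borel. This proves (b) and (d).

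Let $\phi$ be as in (c). Then $T^\phi u\le\ow+u$, which is \eqref{eq:acoi}. Since $u\ge0$, induction in \eqref{eq:stat} gives $v^\phi_{n,1}\le n\ow+u$ for all $n$. Since $u$ is finite,
\[
w(x)\le w^\phi(x)\le\ow,\qquad x\in\X.
\]
Together with \eqref{eq:abel}, this gives the first three equalities in \eqref{eq:val}. The last one follows by taking the infimum over $x$. Thus (c) holds, and (c) and (d) imply the first assertion of the theorem.
\end{proof}

The one quoted result, Theorem~\ref{th:nov}, is already needed for one-step problems, so every proof of Theorem~\ref{th:main} must use or reprove it. To see this, take $K$ as in Theorem~\ref{th:nov}, and adjoin an isolated state $x^*$ and an isolated action $a^*$. Let $A(x)=K_x\cup\{a^*\}$ and $A(x^*)=\{a^*\}$, and let every transition lead to $x^*$. Put $c(x,a^*)=1$ for $x\ne x^*$, and let all other costs be zero. For $x\ne x^*$, we have $u(x)=1$ if $K_x=\emptyset$, while $u(x)=0$ and $A_u(x)=K_x$ otherwise. Statements (a) and (d) thus become Theorem~\ref{th:nov}.

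\section{Further Properties of Expected Total Costs}\label{s:more}

This section recovers the remaining assertions of \cite[Theorem 3.1]{FK}. To treat finite and infinite horizons together, write $v_{\infty,\alpha}=v_\alpha$ and $\infty+1=\infty$.

\begin{theorem}\label{th:more}
Let Assumption~${\rm S}^*$ hold and $c\ge0$. For $\alpha\in[0,1]$ and $n\in\{0,1,\ldots,\infty\}$:
\begin{itemize}
\item[{\rm(i)}] $v_{n,\alpha}(x)$ is Borel in $(x,\alpha)$, and is nondecreasing and l.s.c.\ in $\alpha$; also $v_{n+1,\alpha}=T(\alpha v_{n,\alpha})$, and $v_{N,\alpha}\uparrow v_\alpha$ as $N\to\infty$;
\item[{\rm(ii)}] the sets $A_{n,\alpha}(x)=\{a\in A(x):\eta_{\alpha v_{n,\alpha}}(x,a)=v_{n+1,\alpha}(x)\}$ have a Borel graph in $\X\times[0,1]\times\A$ and a selector that is Borel in $(x,\alpha)$; they are compact if $v_{n+1,\alpha}(x)<+\infty$, and equal $A(x)$ otherwise;
\item[{\rm(iii)}] a Markov policy $(\phi_0,\ldots,\phi_{N-1})$ is $N$-horizon optimal if $\phi_{N-1-t}(x)\in A_{t,\alpha}(x)$ for all $x$ and all $t<N$; a stationary policy $\phi$ is infinite-horizon optimal if and only if $\phi(x)\in A_{\infty,\alpha}(x)$ for all $x$.
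\end{itemize}
In particular, optimal policies of both kinds can be chosen Borel in $(x,\alpha)$.
\end{theorem}

\begin{proof}
Fix $\alpha$, and let $V_t$ be the iterates from the proof of Theorem~\ref{th:disc}. By Lemma~\ref{lm:T}(ii), there are Markov policies with $T^{\phi_{N-1-t}}(\alpha V_t)=V_{t+1}$ for all $t<N$. By \eqref{eq:step}, each of them has the $N$-horizon cost $V_N$. Since $V_N\le v^\pi_{N,\alpha}$ for all $\pi$, they are optimal and $V_N=v_{N,\alpha}$. With Theorem~\ref{th:disc}, this proves the recursion and the convergence in (i), and both sufficiency statements in (iii). If a stationary $\phi$ is optimal, letting $n\to\infty$ in \eqref{eq:stat} gives $v_\alpha=T^\phi(\alpha v_\alpha)$. This completes (iii).

The values are nondecreasing in $\alpha$ because $c\ge0$. If $\alpha_k\uparrow\alpha$, then Lemma~\ref{lm:T}(iii) and induction give $v_{n,\alpha_k}\uparrow v_{n,\alpha}$ for finite $n$. A nondecreasing left-continuous function is l.s.c. Hence $v_{n,\alpha}(x)$ and $v_\alpha(x)=\sup_{n<\infty}v_{n,\alpha}(x)$ are l.s.c.\ in $\alpha$.

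Suppose that $v_{n,\alpha}(x)$ is Borel in $(x,\alpha)$. Then $\eta_{\alpha v_{n,\alpha}}(x,a)$ is Borel in $(x,\alpha,a)$, and it is inf-compact in $a$ by Lemma~\ref{lm:T}(i). Theorem~\ref{th:sel}, applied on $\X\times[0,1]$, shows that $v_{n+1,\alpha}(x)$ is Borel in $(x,\alpha)$ and provides a Borel selector where this value is finite. Elsewhere every action is a minimizer, and we use a fixed stationary policy. The graph in (ii) is the set where two Borel functions coincide, and $A_{n,\alpha}(x)$ is a compact level set when $v_{n+1,\alpha}(x)$ is finite. By induction from $v_{0,\alpha}=0$, this settles all finite $n$. The limit $v_\alpha(x)$ is then Borel in $(x,\alpha)$, and the same argument applies to $n=\infty$.
\end{proof}

\end{document}
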